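\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Lap}{\mathrm{Lap}^{\otimes d}}
\newcommand{\out}{\theta_{\mathrm{out}}}

\title{Pure Differential Privacy without Purification:\\
Near-Optimal Convex Optimization with a Public Transcript}
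\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under pure differential privacy (DP), the optimal excess risk for Lipschitz convex losses is of order $d/(n\eps)$. The known ways to reach this rate for general losses, including the purified DP-SGD of Lin, Wang, Ma and Wang, need a trusted party that optimizes in secret. Gradient descent with Laplace noise can publish all of its iterates, but its error is $\sqrt{d/(n\eps)}$. We show that secrecy is unnecessary. We give a protocol that sees the data only through sums perturbed by Laplace noise, whose entire transcript is $\eps$-DP, and whose excess risk is optimal up to a factor $\log^{5/2}(n\eps/d)$. It assumes neither smoothness nor a finite data universe, and it extends to strongly convex losses, population risk, saddle points and monotone variational inequalities. As a consequence, we determine up to this factor the minimax rate for $M\le n\eps/d$ parties who trust no one: it is $\sqrt{M}\,d/(n\eps)$. The main tool is an online procedure that replaces any convex loss by linear losses whose slopes have polylogarithmic quadratic variation on all time scales simultaneously. We also prove that, in high dimension, privatizing the current gradients round by round cannot beat $\sqrt{d/(n\eps)}$.
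\end{abstract}

\section{Introduction}

A privacy guarantee covers only what an algorithm is declared to release. Everything else that the algorithm computes has to be kept secret by someone.

\begin{definition}[Differential privacy \cite{DMNS06}]
A mechanism $\cM$ is $(\eps,\delta)$-DP if $\Prob[\cM(D)\in S]\le e^{\eps}\Prob[\cM(D')\in S]+\delta$ for every event $S$ and all $D,D'\in\cX^n$ that differ in one record. It is $\eps$-DP, or pure DP, if this holds with $\delta=0$.
\end{definition}

Consider minimizing $\cL(\theta)=\frac1n\sum_{i=1}^n f(\theta;x_i)$ over a bounded convex set in $\R^d$, where the losses are convex and Lipschitz. When $\delta>0$, nothing needs to be hidden beyond a summation. Noisy gradient descent is essentially optimal \cite{BST14}, and its guarantee covers every noisy gradient and every iterate. This makes it suitable for federated learning, where each iterate is broadcast to the participants.

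For $\delta=0$ the picture has been different. The optimal rate $d/(n\eps)$ is attained by the exponential mechanism \cite{BST14}, run by a curator who holds all the data. Lin, Wang, Ma and Wang \cite{LWMW25} point out that the Laplace version of noisy gradient descent falls short, because pure DP has no advanced composition theorem. Their bound for it is $\sqrt{d/(n\eps)}$. Their remedy is \emph{purification}: run DP-SGD with an exponentially small $\delta$ and randomize the result. This recovers the optimal rate up to logarithms, but only the final $d$ numbers are pure DP. Anyone who sees the iterates sees a transcript with $\delta>0$. Purifying the whole trajectory instead would replace $d$ by the dimension of the trajectory, which cancels the gain from advanced composition. They leave more adaptive settings for future work.

So does pure DP need hidden computation to be accurate? For instance, can two hospitals, each insisting that all of its own messages be pure DP, fit a convex model about as well as a trusted curator could? We show that they can, and that the Laplace mechanism applied to sums is the only privacy tool they need.

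\subsection{Summary of the Results}

In this summary the Lipschitz constant and the diameter are $1$, and $\tilde O$ hides powers of $\log(2+n\eps/d)$.
\begin{enumerate}
\item We give a protocol that publishes at most $n\eps/d$ Laplace-noised sums of vectors in $\R^d$, has an $\eps$-DP transcript, and has excess empirical risk $\tilde O(d/(n\eps))$. The same bound holds for the duality gap of saddle-point problems and for monotone variational inequalities (Theorem~\ref{thm:main}).
\item Protocols of the same kind achieve $\tilde O(d^2/(\lambda n^2\eps^2))$ for $\lambda$-strongly convex losses, and $O(1/\sqrt n)+\tilde O(d/(n\eps))$ for population risk (Theorem~\ref{thm:erm}). Up to logarithms, these are the optimal rates for a trusted curator.
\item For $M\le n\eps/d$ parties with no trusted aggregator, the minimax excess empirical risk over all interactive pure-DP protocols is $\sqrt M d/(n\eps)$, up to logarithms (Theorem~\ref{thm:parties}).
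\item In high dimension, every method that privatizes the current gradients in each round and adds up the privacy costs has error $\Omega(\sqrt{d/(n\eps)})$ (Theorem~\ref{thm:gradient}).
\end{enumerate}
Item 4 confirms the assessment of Laplace gradient descent in \cite{LWMW25}. Item 1 shows that the obstacle lies in the choice of vectors that are summed. Laplace noise and linear accumulation of privacy loss are compatible with the optimal rate.

\begin{table}[t]
\centering\small
\caption{Excess empirical risk under $\eps$-DP for general Lipschitz convex losses, up to logarithmic factors. The fourth row is a standard calculation, explained in Section~\ref{sec:related}.}
\smallskip
\begin{tabular}{lcc}
\toprule
Method & Needs secret optimization & Excess risk\\
\midrule
Exponential mechanism \cite{BST14} & yes & $d/(n\eps)$\\
Purified DP-SGD \cite{LWMW25} & yes & $d/(n\eps)$\\
Laplace gradient descent \cite{LWMW25} & no & $(d/(n\eps))^{1/2}$\\
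The same, smoothed and accelerated & no & $(d/(n\eps))^{2/3}$\\
Algorithm~\ref{alg:main} & no & $d/(n\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Technical summary.}
Think of each record as held by a client. In a primal--dual method, the server broadcasts $\theta_t$ and each client answers with a vector $u_t$ obtained from a proximal step. Such a method reaches error $1/T$ in $T$ rounds, and it tolerates noise of norm $T^{-1/2}$ per round. Releasing an average of vectors of norm $a$ with Laplace noise of norm $\nu$ costs about $da/(n\nu)$ in privacy. Releasing all the answers directly therefore costs $dT^{3/2}/n$, whereas we can afford $dT/n$.

We write $u_t$ as a telescoping sum of averages over dyadic time blocks. The term for blocks of length $b$ is released only $T/b$ times. Its noise persists for $b$ rounds, so it must be as small as $(Tb)^{-1/2}$. If the answers fluctuated like a Brownian path, this term would have norm about $\sqrt{b/T}$, and its total cost would be
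\[
\frac dn\cdot\frac Tb\cdot\sqrt{\frac bT}\cdot\sqrt{Tb}=\frac{dT}{n}
\qquad\text{for every } b.
\]
Pure DP requires this regularity for every client and every transcript, however unlikely. We enforce it by pulling each answer towards the client's own past averages on all scales, and by doubling the pull whenever the client has moved too much. Movement gives the client negative regret, which pays for the doubling. The server uses the same multiscale pull, which lets it absorb the persistent noise.

\subsection{Related Work}\label{sec:related}

Besides \cite{BST14,LWMW25}, pure-DP convex optimization has been approached through output and objective perturbation \cite{CMS11}, and by adding noise to solutions of a sequence of localized problems \cite{FKT20,ALD21,Low26}. Some of these methods use Laplace noise and reach near-optimal rates, but they add it to minimizers that are computed in secret. Convex optimization without a trusted server has been studied extensively under approximate DP \cite{LR23,GLZW24,CJMP22}.

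For general losses and a public pure-DP transcript, the best rates we know of come from inserting Laplace noise into standard methods. Moreau smoothing followed by the accelerated method of \cite{Lan12} gives error $O(1/T+d\sqrt T/(n\eps))$, which optimizes to $(d/(n\eps))^{2/3}$. Cutting-plane methods divide the budget among at least $d$ rounds and lose a polynomial factor in $d$.

For linear queries over a finite universe, Fitzsimons \cite{Fit26} and Zou \cite{Zou26} recently obtained the benefit of advanced composition under pure DP, with $\log|\cX|$ in the role of $\log(1/\delta)$. Zou's smoothing lemma also applies to the transcript of Gaussian gradient descent, so it offers an alternative when records have short descriptions. Our bounds do not depend on $\cX$. A record may be a user's entire local dataset, or an arbitrary convex function.

Our algorithm builds on several known ideas. Its skeleton is a primal--dual proximal method \cite{CP11} with an optimistic server step \cite{RS13,MT20}. Cancelling one player's prediction error against the other's movement is the technique of \cite{RS13,SALS15}, and a pull towards a single snapshot appears in \cite{All17}. Dyadic noise goes back to \cite{DNPR10,CSS11}. Private release of gradient differences along a tree was used for smooth losses in \cite{AFKT21,ABG23}, and per-record privacy accounting is studied in \cite{FZ21}. To our knowledge, the client procedure of Lemma~\ref{lem:client} and the resulting rates are new. The hard instance of Theorem~\ref{thm:gradient} is adapted from Menart and Nikolov \cite{MN25}, who prove closely related lower bounds for private and information-limited gradient oracles.

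\section{Algorithm: Optimization from Laplace-Noised Sums}\label{sec:alg}

\paragraph{Notations.}
The norm $\|\cdot\|$ is Euclidean. The set $\cC\subset\R^d$ is compact and convex with diameter $C$, and $\mathrm{Proj}_\cC$ is the projection onto it. The law $\Lap(\sigma)$ has independent Laplace coordinates of scale $\sigma$, so its mean squared norm is $2d\sigma^2$. For a sufficiently large absolute constant $c_0$, put
\[
\kappa(n,\eps)=c_0\,\frac{d}{n\eps}\,\log^{5/2}\Big(2+\frac{n\eps}{d}\Big).
\]
We write $\kappa$ for $\kappa(n,\eps)$.

\begin{definition}
A \emph{Laplace-sum protocol} publishes a sequence of vectors of the form $\frac1n\sum_{i=1}^n m_i+\xi$. The message $m_i\in\R^d$ is computed by client $i$ from $x_i$ and the earlier releases. The noise $\xi\sim\Lap(\sigma)$ is fresh, with a scale fixed in advance for that release. The \emph{transcript} is the list of all releases, and the output is a function of the transcript.
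\end{definition}

The following assumption treats minimization and equilibrium problems together.

\begin{assumption}\label{ass:main}
Each record $x\in\cX$ determines a maximal monotone operator $A_x$ on $\R^d$, whose values are nonempty sets of vectors of norm at most $L$. It also determines a continuous function $G_x:\R^d\times\cC\to\R$ that is convex and $L$-Lipschitz in its first argument, and satisfies
\[
G_x(\vartheta,\vartheta)=0,\qquad G_x(y,\vartheta)\le\ip{u}{y-\vartheta}\quad\text{for all }u\in A_x(y).
\]
We write $G_D=\frac1n\sum_i G_{x_i}$.
\end{assumption}

The main example is a convex $L$-Lipschitz loss, with $A_x=\partial f(\cdot;x)$ and $G_x(y,\vartheta)=f(y;x)-f(\vartheta;x)$. Then $\max_{\vartheta\in\cC}G_D(\theta,\vartheta)$ is the excess empirical risk of $\theta$. A loss given only on $\cC$ is first extended to $\R^d$ by $y\mapsto\min_{\vartheta\in\cC}\{f(\vartheta;x)+L\|y-\vartheta\|\}$.

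By Minty's theorem \cite{Min62}, for every $z\in\R^d$ and $s>0$ there is a unique $u$ with $u\in A_x(z-su)$. We denote it by $A_x^{s}(z)$. In the main example, $z-su$ is the proximal point of $sf(\cdot;x)$ at $z$.

\paragraph{Anchors.}
Let $T=2^{J-1}$ with $J\ge2$. For $0\le j<J$, divide $\{1,\dots,T\}$ into consecutive \emph{level-$j$ blocks} of length $2^j$. Given a sequence $v=(v_1,\dots,v_T)$, the \emph{anchor} $v_t^{[j]}$ is the average of $v$ over the level-$j$ block just before the one containing $t$. It is $0$ when $t$ lies in the first block. Thus anchors depend only on the past, $v_t^{[0]}=v_{t-1}$ with the convention $v_0=0$, and $v_t^{[J-1]}=0$. For an interval $I$ of rounds, define
\[
w=\sum_{j=0}^{J-1}2^{-j}<2,\qquad
\hat v_t=\frac1w\sum_{j=0}^{J-1}2^{-j}v_t^{[j]},\qquad
V_I(v)=\sum_{t\in I}\sum_{j=0}^{J-1}2^{-j}\|v_t-v_t^{[j]}\|^2 .
\]
We call $V(v)=V_{[1,T]}(v)$ the \emph{multiscale variation} of $v$. Finally, set
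\begin{equation}\label{eq:messages}
m_t^0(v)=v_t-v_t^{[1]},\qquad m_t^j(v)=v_t^{[j]}-v_t^{[j+1]}\quad(1\le j\le J-2).
\end{equation}
Then $v_t=\sum_{j=0}^{J-2}m_t^j(v)$, and $m_t^j(v)$ is constant on each level-$j$ block.

\begin{algorithm}[t]
\caption{Multiscale primal--dual method with Laplace noise}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} privacy parameter $\eps$, starting point $\theta_0\in\cC$, length scale $r>0$.
\State Let $J\ge2$ be the largest integer with $63J^{3/2}2^{J-1}\le n\eps/d$. If there is none, output $\theta_0$.\label{line:J}
\State Change coordinates so that $\theta_0=0$ and $r=L=1$.
\State Set $T=2^{J-1}$, $\ \sigma=44J^{3/2}\sqrt{dT}/(n\eps)$, and $g_0=g_{-1}=0$.
\For{$t=1,\dots,T$}
  \State The server broadcasts $\theta_t=\mathrm{Proj}_\cC\big(\hat\theta_t-\frac1{2w}(2g_{t-1}-g_{t-2})\big)$.
  \State Each client $i$ computes its response $u_{i,t}$ by the rule \eqref{eq:client}.
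  \For{each $j\in\{0,\dots,J-2\}$ such that a level-$j$ block starts at $t$}
    \State Publish $\frac1n\sum_i m_t^j(u_i)+\Lap(2^{-j/2}\sigma)$.\label{line:release}
  \EndFor
  \State Let $g_t$ be the sum over $j$ of the most recent level-$j$ release.
\EndFor
\State \textbf{Output:} $\out=\frac1T\sum_t\theta_t$, in the original coordinates.
\end{algorithmic}
\end{algorithm}

\paragraph{The client rule.}
We work in the coordinates of Algorithm~\ref{alg:main}, in which lengths are divided by $r$, operators by $L$, and the functions $G_x$ by $Lr$. A client with record $x$ and past responses $u_1,\dots,u_{t-1}$ sets
\begin{equation}\label{eq:client}
p_t=\Big\lfloor\frac{V_{[1,t-1]}(u)}{40J}\Big\rfloor,\qquad
s_t=4w\,2^{p_t},\qquad
u_t^*=A_x^{s_t}(\theta_t+s_t\hat u_t).
\end{equation}
Its response $u_t$ is either $u_t^*$ or a deterministically computed approximation satisfying
\begin{equation}\label{eq:accuracy}
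\|u_t\|\le1,\qquad \|u_t-u_t^*\|\le\eta_t:=\frac1{T(4s_t+T)} .
\end{equation}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:main} holds. Let $\eps>0$, $\theta_0\in\cC$ and $r\ge\min\{1,\kappa\}\,C$. Algorithm~\ref{alg:main} is a Laplace-sum protocol with at most $n\eps/d$ releases. Its transcript is $\eps$-DP, and
\begin{equation}\label{eq:main}
\E\max_{\vartheta\in\cC}\Big\{G_D(\out,\vartheta)-\frac{\kappa L}{r}\|\vartheta-\theta_0\|^2\Big\}\le\kappa Lr .
\end{equation}
In particular, the choice $r=C$ gives $\E\max_{\vartheta\in\cC}G_D(\out,\vartheta)\le2\kappa LC$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}[Computation]
A round takes one projection by the server and one proximal step by each client. A client with only a subgradient oracle can meet \eqref{eq:accuracy} using $\mathrm{poly}(T)$ local evaluations, a number that does not grow with $d$ (Appendix~\ref{app:local}).
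\end{remark}

\begin{remark}[Trust]
A Laplace variable of scale $\sigma$ is the sum of $n$ independent differences of Gamma variables with shape $1/n$ and scale $\sigma$. The clients can therefore generate the noise themselves, and an ideal secure summation is the only primitive required. Section~\ref{sec:parties} removes this primitive too.
\end{remark}

\section{Technical Lemma: from Convex Losses to Slowly Varying Linear Losses}\label{sec:lemma}

Throughout this section, Assumption~\ref{ass:main} holds with $L=1$, we have $0\in\cC$, and the diameter of $\cC$ is at most $T$. All statements are deterministic. Full proofs are in Appendix~\ref{app:lemmas}.

\begin{lemma}[Client lemma]\label{lem:client}
Let $\theta_1,\dots,\theta_T$ be an arbitrary sequence in $\cC$, with average $\bar\theta$. For every record $x$, the responses defined by \eqref{eq:client} and \eqref{eq:accuracy} satisfy:
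\begin{enumerate}
\item[(a)] $V(u)\le80J^2$, and $s_t\le2T^2$ for all $t$;
\item[(b)] $T\,G_x(\bar\theta,\vartheta)\le\sum_{t=1}^T\ip{u_t}{\theta_t-\vartheta}+16J+1-V(u)$ for every $\vartheta\in\cC$.
\end{enumerate}
\end{lemma}

By part (b), the server may treat the responses as gradients, at a total cost of $O(\log T)$. By part (a), the responses are far more regular than gradients. The subgradients of a nonsmooth loss can jump in every round, giving variation of order $T$. The proof rests on the following inequality.

\begin{lemma}[Anchor inequality]\label{lem:anchor}
Let $v_1,\dots,v_T,z\in\R^d$.
\begin{enumerate}
\item[(a)] $2w\sum_{t=1}^T\ip{v_t-\hat v_t}{z-v_t}\le J\|z\|^2-\|v_T-z\|^2-V(v)$.
\item[(b)] If $z$ and all $v_t$ have norm at most $1$, then $2w\sum_{t\in I}\ip{v_t-\hat v_t}{z-v_t}\le8J-V_I(v)$ for every interval $I$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch of Lemma~\ref{lem:client}]
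The response $u_t$ is a subgradient at the displaced point $y_t=\theta_t-s_t(u_t-\hat u_t)$. The cost of the displacement is $\sum_t\ip{\theta_t-y_t}{z-u_t}$, for a subgradient $z$ at $\bar\theta$. By Lemma~\ref{lem:anchor}(b), the rounds with $p_t=p$ contribute at most $2^p(16J-2V_p)$, where $V_p$ is the variation over those rounds. If that phase is completed, then $V_p\ge32J$. Its contribution is then negative enough to pay for the next phase, which gives (b). For a suitable $z$, no phase can contribute less than $-3T^2$. So only $O(\log T)$ phases are completed, which gives (a).
\end{proof}

Small multiscale variation translates into small sensitivity.

\begin{lemma}\label{lem:sens}
For every sequence $v$, let $m_B^j(v)$ be the value of \eqref{eq:messages} on the level-$j$ block $B$. Then
\[
\sum_{j=0}^{J-2}2^{j/2}\sum_{B}\|m_B^j(v)\|\le(1+\sqrt2)\sqrt{TJ\,V(v)} .
\]
\end{lemma}

\begin{example}[One scale is not enough]
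Let $v_t=(\cos(t/\sqrt T),\sin(t/\sqrt T))$. Then $\sum_t\|v_t-v_{t-1}\|^2=O(1)$, which is the kind of bound that an ordinary proximal method provides. But the level with $2^j\approx\sqrt T$ contributes order $T^{3/4}$ to the sum in Lemma~\ref{lem:sens}, while we need $\sqrt T$ up to logarithms. The coarse anchors damp such slow oscillations.
\end{example}

\section{Risk Minimization and Equilibria with a Public Transcript}

\subsection{Empirical and Population Risk}

Let $\cL^*=\min_\cC\cL$. When the records are drawn independently from a common distribution, let $\cR(\theta)=\E_xf(\theta;x)$ and $\cR^*=\min_\cC\cR$.

\begin{theorem}\label{thm:erm}
Let $f(\cdot;x)$ be convex and $L$-Lipschitz for every $x\in\cX$. Each of the following bounds is achieved by a Laplace-sum protocol whose transcript is $\eps$-DP.
\begin{enumerate}
\item $\E\cL(\out)-\cL^*\le2\kappa LC$.
\item $\E\cL(\out)-\cL^*\le512\,\kappa^2L^2/\lambda$, if every $f(\cdot;x)$ is $\lambda$-strongly convex on $\cC$.
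\item $\E\cR(\out)-\cR^*=O\big(LC(n^{-1/2}+\kappa)\big)$, if the records are i.i.d.
\end{enumerate}
\end{theorem}

Parts 2 and 3 follow from Theorem~\ref{thm:main} by restarting and by the localization argument of \cite{FKT20}; see Appendix~\ref{app:erm}. For $n\eps\ge d$, every $\eps$-DP algorithm has worst-case excess empirical risk $\Omega(LCd/(n\eps))$ for convex losses, and $\Omega(L^2d^2/(\lambda n^2\eps^2))$ for strongly convex losses \cite[Section~5]{BST14}. So restricting a curator to published noisy sums costs at most logarithmic factors.

\subsection{Saddle Points and Variational Inequalities}

Let $f(a,b;x)$ be defined on all of $\R^{d_1}\times\R^{d_2}$, where $d_1+d_2=d$. Suppose it is convex in $a$, concave in $b$, and $(L/\sqrt2)$-Lipschitz in each. The operator $A_x=\partial_af\times\partial_b(-f)$ is maximal monotone \cite{Roc70}. The two subgradient inequalities show that Assumption~\ref{ass:main} holds with
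\[
G_x\big((a,b),(a',b')\big)=f(a,b';x)-f(a',b;x).
\]
On a product domain $\cC$, Theorem~\ref{thm:main} therefore bounds the expected duality gap of the empirical game by $2\kappa LC$.

Similarly, let each $A_x:\R^d\to\R^d$ be continuous, monotone and bounded by $L$, and take $G_x(y,\vartheta)=\ip{A_x(\vartheta)}{y-\vartheta}$. Then Theorem~\ref{thm:main} gives
\[
\E\max_{\vartheta\in\cC}\Big\langle\frac1n\sum_iA_{x_i}(\vartheta),\,\out-\vartheta\Big\rangle\le2\kappa LC .
\]

\section{Pure DP Optimization without a Trusted Party}\label{sec:parties}

Suppose that $M$ parties hold $n/M$ records each and communicate on a public board. Each message is computed from the sender's records, its private coins and the earlier messages. The output is computed from the board, and the contents of the board must be $\eps$-DP. There is no restriction on the number of rounds or on the form of the messages. This is the pure-DP counterpart of the model of \cite{LR23}. Purifying the final output is of no help here, since every intermediate message is public.

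\begin{theorem}\label{thm:parties}
For convex $L$-Lipschitz losses, there is an $M$-party protocol with
\[
\E\cL(\out)-\cL^*\le2\kappa(n,\eps/\sqrt M)\,LC=\tilde O\Big(\frac{LC\sqrt M\,d}{n\eps}\Big),
\]
in which each party's messages are $\eps$-DP in its own records, whatever the other parties do.

Conversely, suppose $\eps\le d/8$ and $M\le n\eps/d$. For every $\eps$-DP $M$-party protocol, there are $1$-Lipschitz linear losses on the unit ball for which $\E\cL(\out)-\cL^*\ge\sqrt M\,d/(210\,n\eps)$.
\end{theorem}

In particular, any constant number of mutually distrustful parties can match a trusted curator up to logarithms. For the upper bound, each party adds its own noise in Line~\ref{line:release}. The lower bound uses the fact that independent inputs stay independent given a transcript, as in \cite{MMP10}. The proof is in Appendix~\ref{app:parties}.

\section{A Lower Bound for Gradient Perturbation}

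A \emph{gradient-perturbation method} runs for $T$ rounds. In round $t$, using the earlier replies and its own coins, it chooses a point $\theta_t$, a budget $\eps_t$, and an $\eps_t$-DP mechanism $\cM_t$ on $n$-tuples of vectors of norm at most $1$. The reply is $\cM_t$ applied, with fresh randomness, to the $n$ subgradients at $\theta_t$ returned by a fixed oracle. The budgets must always satisfy $\sum_t\eps_t\le\eps$. This class allows any noise distribution, clipping, minibatching, momentum and adaptive allocation of the budget.

\begin{theorem}\label{thm:gradient}
There is an absolute constant $c_1$ such that the following holds. Let $n\eps\ge d$ and $K=\lceil32n\eps/d\rceil$, and suppose $d\ge c_1(T+K)\log K$. For every $T$-round gradient-perturbation method, there are $1$-Lipschitz convex losses on the unit ball for which
\[
\E\cL(\out)-\cL^*=\Omega\big(\sqrt{d/(n\eps)}\big).
\]
\end{theorem}

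In this regime, the bound of \cite{LWMW25} for Laplace gradient descent is optimal within the class. Reaching error $\alpha$ by such a method takes order $d/(\eps\alpha^2)$ records, compared with $\tilde O(d/(\eps\alpha))$ for Algorithm~\ref{alg:main}. The proof is in Appendix~\ref{app:gradient}.

\section{Conclusion and Limitation}

For Lipschitz convex optimization and monotone problems, near-optimal accuracy under pure DP is possible with a fully public transcript. It suffices to add Laplace noise to sums of suitably damped proximal responses.

Several limitations remain. We do not know whether the factor $\log^{5/2}(n\eps/d)$ can be removed, and we have not optimized constants. Every client takes part in every round of Algorithm~\ref{alg:main}, and we work with exact real arithmetic. Clients evaluate their losses at points of their own choosing. Whether the same rate is possible using only subgradients at public points, combined across rounds, is not settled by either Theorem~\ref{thm:main} or Theorem~\ref{thm:gradient}. The latter also requires the dimension to exceed the number of rounds. Finally, we have treated only Euclidean geometry.

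\appendix

\section{Deferred Proofs in Section~\ref{sec:lemma}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:anchor}}

We have $w(v_t-\hat v_t)=\sum_j2^{-j}(v_t-v_t^{[j]})$. For any vector $a$,
\[
2\ip{v_t-a}{z-v_t}=\|a-z\|^2-\|v_t-z\|^2-\|v_t-a\|^2 .
\]
Hence, for every interval $I$,
\[
2w\sum_{t\in I}\ip{v_t-\hat v_t}{z-v_t}=\sum_{j=0}^{J-1}\Phi_j-V_I(v),
\qquad
\Phi_j=2^{-j}\sum_{t\in I}\Big(\|v_t^{[j]}-z\|^2-\|v_t-z\|^2\Big).
\]
If the level-$j$ block $B$ has predecessor $B^-$, Jensen's inequality gives
\[
\sum_{t\in B\cap I}\|v_t^{[j]}-z\|^2\le\sum_{t\in B^-}\|v_t-z\|^2 .
\]
So whenever $B^-\subseteq I$, the positive terms of $\Phi_j$ that come from $B$ are cancelled by the negative terms that come from $B^-$.

For (a), take $I=[1,T]$. On each level, only the positive terms of the first block remain, and they contribute $\|z\|^2$. On level $0$ the negative term $-\|v_T-z\|^2$ is also unused.

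For (b), every block that meets $I$, other than the first two such blocks, has its predecessor inside $I$. Each of those two blocks contributes at most $4$. Thus $\Phi_j\le8$. \qed

\subsection{Proof of Lemma~\ref{lem:client}}

\paragraph{The displaced points.}
Let $y_t=\theta_t-s_t(u_t-\hat u_t)$ and $y_t^*=\theta_t-s_t(u_t^*-\hat u_t)$. By \eqref{eq:client}, $u_t^*\in A_x(y_t^*)$. Moreover $\|y_t-y_t^*\|\le s_t\eta_t$, and $\|y_t-\vartheta\|\le T+2s_t$ for $\vartheta\in\cC$. Assumption~\ref{ass:main} gives
\begin{align}
G_x(y_t,\vartheta)&\le\ip{u_t^*}{y_t^*-\vartheta}+s_t\eta_t
\le\ip{u_t^*}{y_t-\vartheta}+2s_t\eta_t\notag\\
&\le\ip{u_t}{y_t-\vartheta}+(4s_t+T)\eta_t
=\ip{u_t}{y_t-\vartheta}+1/T.\label{eq:graph}
\end{align}

\paragraph{Phases.}
Let $P=p_T$. For $0\le p\le P$, let $I_p=\{t:p_t=p\}$ and $V_p=V_{I_p}(u)$. One round adds at most $4w<8$ to the variation. So the $I_p$ are nonempty consecutive intervals, and
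\begin{equation}\label{eq:phase}
V_p\ge40J-8\ge32J\quad(p<P),\qquad V(u)\le40J(P+1)+8 .
\end{equation}
On $I_p$ we have $\theta_t-y_t=4w2^p(u_t-\hat u_t)$. By Lemma~\ref{lem:anchor}(b), whenever $\|z\|\le1$,
\begin{equation}\label{eq:phaseregret}
\sum_{t\in I_p}\ip{\theta_t-y_t}{z-u_t}\le2^p(16J-2V_p).
\end{equation}

\paragraph{Part (a).}
If $P=0$, then $V(u)\le40J+8\le80J^2$ and $s_t<8\le2T^2$. Suppose $P\ge1$. Let $z$ be a subgradient of $G_x(\cdot,0)$ at $0$, so that $\|z\|\le1$. Since $G_x(0,0)=0$, inequality \eqref{eq:graph} yields
\[
\ip{z}{y_t}\le G_x(y_t,0)\le\ip{u_t}{y_t}+1/T .
\]
As $\|\theta_t\|\le T$, it follows that $\ip{\theta_t-y_t}{z-u_t}\ge-2T-1/T\ge-3T$. Summing over $I_{P-1}$ and using \eqref{eq:phase} and \eqref{eq:phaseregret}, we get
\[
-3T^2\le2^{P-1}(16J-64J)=-24J\,2^P .
\]
Thus $2^P\le T^2/(8J)\le T^2/16$, which means $P\le2J-6$. Now \eqref{eq:phase} gives $V(u)\le80J^2$. Also $s_t\le8\cdot2^P\le2T^2$.

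\paragraph{Part (b).}
By \eqref{eq:phase},
\[
\sum_{p\le P}16J\,2^p=16J+32J\sum_{p<P}2^p\le16J+\sum_{p\le P}2^pV_p .
\]
Summing \eqref{eq:phaseregret} over $p$ therefore gives, for all $\|z\|\le1$,
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\ip{\theta_t-y_t}{z-u_t}\le16J-\sum_{p\le P}2^pV_p\le16J-V(u).
\end{equation}
Fix $\vartheta\in\cC$ and let $z$ be a subgradient of $G_x(\cdot,\vartheta)$ at $\bar\theta$. Then $G_x(\bar\theta,\vartheta)\le G_x(y_t,\vartheta)+\ip{z}{\bar\theta-y_t}$. Sum over $t$, and use \eqref{eq:graph} and $T\bar\theta=\sum_t\theta_t$:
\begin{align*}
T\,G_x(\bar\theta,\vartheta)&\le1+\sum_t\ip{u_t}{y_t-\vartheta}+\sum_t\ip{z}{\theta_t-y_t}\\
&=1+\sum_t\ip{u_t}{\theta_t-\vartheta}+\sum_t\ip{\theta_t-y_t}{z-u_t}.
\end{align*}
Inequality \eqref{eq:regret} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sens}}

Let $Q_j=2^{-j}\sum_t\|v_t-v_t^{[j]}\|^2$, so that $\sum_jQ_j=V(v)$. For every $j\le J-2$, including $j=0$, we have $\|m_t^j(v)\|\le\|v_t-v_t^{[j]}\|+\|v_t-v_t^{[j+1]}\|$. By Cauchy--Schwarz,
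\[
2^{j/2}\sum_B\|m_B^j(v)\|=2^{-j/2}\sum_t\|m_t^j(v)\|\le\sqrt T\Big(\sqrt{Q_j}+\sqrt{2Q_{j+1}}\Big).
\]
Sum over $j$ and use $\sum_j\sqrt{Q_j}\le\sqrt{J\,V(v)}$. \qed

\subsection{Computing a Response from Subgradients}\label{app:local}

To approximate $u^*=A_x^s(z)$, start from any $u^{(1)}\in A_x(z)$ and iterate
\[
u^{(k+1)}=\frac{k\,u^{(k)}+a_k}{k+1},\qquad a_k\in A_x(z-su^{(k)}),
\]
with a fixed rule for selecting elements. All iterates have norm at most $1$. Monotonicity gives $\ip{a_k-u^*}{u^{(k)}-u^*}\le0$. Hence
\[
(k+1)^2\|u^{(k+1)}-u^*\|^2\le k^2\|u^{(k)}-u^*\|^2+4,
\]
and so $\|u^{(k)}-u^*\|\le2/\sqrt k$. By Lemma~\ref{lem:client}(a), $\eta_t\ge1/(9T^3)$. Thus $O(T^6)$ evaluations suffice for \eqref{eq:accuracy}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Parameters}

If Line~\ref{line:J} finds no $J$, then $n\eps/d<357$, so $\kappa\ge1$ when $c_0$ is large enough. Nothing is released, and \eqref{eq:main} follows from
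\[
G_D(\theta_0,\vartheta)\le L\|\vartheta-\theta_0\|\le L\big(r+\|\vartheta-\theta_0\|^2/r\big).
\]
Otherwise $J\le\log_2(n\eps/d)$, and the maximality of $J$ gives $126(J+1)^{3/2}T>n\eps/d$. For $c_0$ large enough, these imply
\begin{equation}\label{eq:kappa}
22J/T\le\kappa .
\end{equation}
After the change of coordinates, the diameter is $C/r\le\max\{1,1/\kappa\}\le T$. So the lemmas of Section~\ref{sec:lemma} apply. The number of releases is less than $2T\le n\eps/d$.

\subsection{Privacy}

Fix any value of the transcript. It determines $\theta_1,\dots,\theta_T\in\cC$, and each client's messages are then determined by its own record. The density of the transcript is the product, over all releases, of the Laplace density evaluated at the release minus the average message.

Replacing one record changes only that client's response sequence, say from $u$ to $u'$. By $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$, Lemma~\ref{lem:sens} and Lemma~\ref{lem:client}(a), the logarithm of the density changes by at most
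\[
\sum_{j=0}^{J-2}\sum_B\frac{\|m_B^j(u)-m_B^j(u')\|_1}{n\,2^{-j/2}\sigma}
\le\frac{2\sqrt d}{n\sigma}(1+\sqrt2)\sqrt{80TJ^3}
\le\frac{44J^{3/2}\sqrt{dT}}{n\sigma}=\eps .
\]

\subsection{Utility}\label{app:utility}

Let $\xi_t^j$ be the noise in the level-$j$ release that is in use during round $t$. Let $e_t=\sum_j\xi_t^j$ and $\bar u_t=\frac1n\sum_iu_{i,t}$, with $e_0=\bar u_0=0$. By \eqref{eq:messages}, $g_t=\bar u_t+e_t$. The noises of distinct releases are independent and centered. Since $2\cdot44^2\le63^2$, the choice of $J$ gives
\begin{equation}\label{eq:noise}
\E\|\xi_t^j\|^2=2d\sigma^22^{-j}\le2^{-j}/T .
\end{equation}
We use no other property of the noise. Fix $\vartheta\in\cC$. Write $W=V(\theta)$ for the multiscale variation of the iterates, and $\bar V=\frac1n\sum_iV(u_i)$.

\paragraph{The server step.}
Let $h_t=2g_{t-1}-g_{t-2}$. The optimality condition for the projection is $\ip{h_t}{\theta_t-\vartheta}\le2w\ip{\theta_t-\hat\theta_t}{\vartheta-\theta_t}$. By Lemma~\ref{lem:anchor}(a),
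\begin{equation}\label{eq:s1}
\sum_t\ip{h_t}{\theta_t-\vartheta}\le J\|\vartheta\|^2-\|\theta_T-\vartheta\|^2-W .
\end{equation}

\paragraph{The prediction error.}
Let $\Delta_t=g_t-g_{t-1}$. Then $\Delta_0=0$ and $g_t-h_t=\Delta_t-\Delta_{t-1}$. The level-$0$ terms of the variations give $\sum_t\|\theta_t-\theta_{t-1}\|^2\le W$ and, by convexity, $\sum_t\|\bar u_t-\bar u_{t-1}\|^2\le\bar V$. In particular, $\frac12\sum_t\|\Delta_t\|^2\le\bar V+4\sum_t\|e_t\|^2$. Summation by parts yields
\begin{align}
\sum_t\ip{g_t-h_t}{\theta_t-\vartheta}
&=\ip{\Delta_T}{\theta_T-\vartheta}+\sum_{t<T}\ip{\Delta_t}{\theta_t-\theta_{t+1}}\notag\\
&\le\bar V+4\sum_t\|e_t\|^2+\tfrac12\|\theta_T-\vartheta\|^2+\tfrac12W.\label{eq:s2}
\end{align}

\paragraph{The noise.}
We pair the level-$j$ noise with the level-$j$ anchor:
\begin{align}
-\sum_t\ip{e_t}{\theta_t-\vartheta}
&=-\sum_{t,j}\ip{\xi_t^j}{\theta_t-\theta_t^{[j]}}-\sum_{t,j}\ip{\xi_t^j}{\theta_t^{[j]}}+\Big\langle\sum_te_t,\,\vartheta\Big\rangle\notag\\
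&\le\tfrac12W+\tfrac12\sum_{t,j}2^j\|\xi_t^j\|^2-\sum_{t,j}\ip{\xi_t^j}{\theta_t^{[j]}}
+\tfrac12\Big\|\sum_te_t\Big\|^2+\tfrac12\|\vartheta\|^2.\label{eq:s3}
\end{align}

\paragraph{Combining the bounds.}
Add \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3}. The terms in $W$ cancel, leaving
\[
\sum_t\ip{\bar u_t}{\theta_t-\vartheta}\le(J+\tfrac12)\|\vartheta\|^2+\bar V+Z,
\]
where
\[
Z=4\sum_t\|e_t\|^2+\tfrac12\sum_{t,j}2^j\|\xi_t^j\|^2+\tfrac12\Big\|\sum_te_t\Big\|^2-\sum_{t,j}\ip{\xi_t^j}{\theta_t^{[j]}}
\]
does not depend on $\vartheta$. Now average Lemma~\ref{lem:client}(b) over the clients. The terms in $\bar V$ cancel, and for all $\vartheta\in\cC$ simultaneously,
\[
T\,G_D(\out,\vartheta)\le(J+\tfrac12)\|\vartheta\|^2+16J+1+Z .
\]

It remains to bound $\E Z$ using \eqref{eq:noise}. Since $\E\|e_t\|^2\le2/T$, the first term has mean at most $8$. The second has mean at most $J/2$. Level $j$ has $T2^{-j}$ independent noises, each used $2^j$ times, so
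\[
\E\Big\|\sum_te_t\Big\|^2\le\sum_jT2^{-j}\cdot4^j\cdot\frac{2^{-j}}T\le J .
\]
The last term has mean zero, because $\theta_t^{[j]}$ is determined before $\xi_t^j$ is drawn. Hence $\E Z\le8+J$, and $16J+1+\E Z\le22J$. Therefore
\[
\E\max_{\vartheta\in\cC}\Big\{G_D(\out,\vartheta)-\frac{22J}T\|\vartheta\|^2\Big\}\le\frac{22J}T .
\]
Applying \eqref{eq:kappa} and returning to the original coordinates gives \eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:erm}}\label{app:erm}

Part 1 is Theorem~\ref{thm:main} with $r=C$. For the other parts, note that dividing $n\eps$ by a factor $a\ge1$ multiplies $\kappa$ by at most $a$.

\subsection{Strongly Convex Losses}

Let $\theta^*$ minimize $\cL$ over $\cC$. For $\theta\in\cC$,
\[
\tfrac\lambda2\|\theta-\theta^*\|^2\le\cL(\theta)-\cL^*\le L\|\theta-\theta^*\| ,
\]
so $C\le4L/\lambda$. Let $k=\lceil\log_2\log_2(4+1/\kappa)\rceil$, and define
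\[
\eps_\ell=2^{\ell-k-1}\eps,\quad\kappa_\ell=2^{k+1-\ell}\kappa,\quad\rho_\ell=\frac{4\kappa_\ell L}\lambda,\quad
r_1=\max\{C,4\rho_1\},\quad r_{\ell+1}=\sqrt{r_\ell\rho_\ell}.
\]
The ratios $b_\ell=r_\ell/(4\rho_\ell)$ satisfy $b_{\ell+1}=\sqrt{b_\ell}$ and $1\le b_1\le\max\{1,1/\kappa\}$. Hence $b_{k+1}\le2$. Also $r_\ell\ge4\rho_\ell\ge\kappa_\ell C\ge\kappa(n,\eps_\ell)C$, as Theorem~\ref{thm:main} requires.

Start from any $\theta^{(1)}\in\cC$. For $\ell=1,\dots,k$, let $\theta^{(\ell+1)}$ be the output of Algorithm~\ref{alg:main} on input $(\eps_\ell,\theta^{(\ell)},r_\ell)$. The combined transcript is $\eps$-DP because $\sum_{\ell\le k}\eps_\ell\le\eps$.

Suppose $\E\|\theta^{(\ell)}-\theta^*\|^2\le r_\ell^2$, which holds for $\ell=1$. Applying \eqref{eq:main} conditionally on $\theta^{(\ell)}$, with $\vartheta=\theta^*$, gives
\[
\E\cL(\theta^{(\ell+1)})-\cL^*\le2\kappa_\ell Lr_\ell=\tfrac\lambda2r_{\ell+1}^2 .
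\]
By strong convexity, $\E\|\theta^{(\ell+1)}-\theta^*\|^2\le r_{\ell+1}^2$, which continues the induction. Since $r_{k+1}\le8\rho_{k+1}=32\kappa L/\lambda$, the output $\out=\theta^{(k+1)}$ satisfies part 2. It also satisfies
\begin{equation}\label{eq:distance}
\E\|\out-\theta^*\|^2\le(32\kappa L/\lambda)^2 .
\end{equation}

\subsection{Population Risk}

We may assume $n\ge2$. Let $k=\lfloor\log_2n\rfloor$. For $\ell=1,\dots,k$, take disjoint groups of $n_\ell=\lfloor n2^{-\ell}\rfloor\ge n2^{-\ell-1}$ clients. Put $\lambda=L(\kappa+n^{-1/2})/C$ and $\lambda_\ell=8^\ell\lambda$, and start from any $\theta^{(0)}\in\cC$.

In stage $\ell$, let $\varphi_\ell$ minimize over $\cC$ the empirical risk of group $\ell$ plus $\frac{\lambda_\ell}2\|\theta-\theta^{(\ell-1)}\|^2$. By first-order optimality, $\varphi_\ell$ lies in the public set
\[
\cC_\ell=\{\theta\in\cC:\|\theta-\theta^{(\ell-1)}\|\le L/\lambda_\ell\}.
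\]
On $\cC_\ell$ the regularized losses are $2L$-Lipschitz and $\lambda_\ell$-strongly convex. Run the protocol of part 2 on group $\ell$ and domain $\cC_\ell$ with budget $\eps$, and call its output $\theta^{(\ell)}$. Each record is used in at most one stage, so the whole transcript is $\eps$-DP. By \eqref{eq:distance},
\[
\E\|\theta^{(\ell)}-\varphi_\ell\|^2\le(2^{\ell+7}\kappa L/\lambda_\ell)^2 .
\]

Replacing one record of group $\ell$ moves $\varphi_\ell$ by at most $2L/(\lambda_\ell n_\ell)$. So its expected population risk exceeds its expected empirical risk by at most $2L^2/(\lambda_\ell n_\ell)$ \cite{BE02}. Let $\varphi_0$ minimize $\cR$ over $\cC$. The points $\varphi_{\ell-1}$ and $\theta^{(\ell-1)}$ are independent of group $\ell$. Comparing the regularized objective at $\varphi_\ell$ and at $\varphi_{\ell-1}$ therefore gives
\[
\E\cR(\varphi_\ell)-\E\cR(\varphi_{\ell-1})\le\frac{\lambda_\ell}2\,\E\|\varphi_{\ell-1}-\theta^{(\ell-1)}\|^2+\frac{2L^2}{\lambda_\ell n_\ell}.
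\]
Sum over $\ell$ and add $L\,\E\|\theta^{(k)}-\varphi_k\|$. This yields
\begin{align*}
\E\cR(\theta^{(k)})-\cR^*
&=O\Big(\lambda C^2+\frac{\kappa^2L^2}\lambda\sum_{\ell\ge1}2^{-\ell}+\frac{L^2}{\lambda n}\sum_{\ell\ge1}4^{-\ell}+\frac{\kappa L^2}{4^k\lambda}\Big)\\
&=O\big(LC(\kappa+n^{-1/2})\big),
\end{align*}
which is part 3 with $\out=\theta^{(k)}$. \qed

\section{Deferred Proofs for Multi-Party Protocols and Lower Bounds}

Let $U$ be the uniform distribution on $\{\pm d^{-1/2}\}^d$. Both lower bounds use the following standard fact.

\begin{lemma}\label{lem:mean}
If a distribution $\pi$ on $\{\pm d^{-1/2}\}^d$ has mean $\mu$, then $\|\mu\|^2\le\frac2d\,\mathrm{KL}(\pi\|U)$.
\end{lemma}
\begin{proof}
For every $a\in\R^d$, the variational formula for relative entropy gives
\[
\ip a\mu\le\mathrm{KL}(\pi\|U)+\log\E_{v\sim U}e^{\ip av}\le\mathrm{KL}(\pi\|U)+\|a\|^2/(2d).
\]
Take $a=d\mu$.
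\end{proof}

\subsection{Proof of Theorem~\ref{thm:parties}}\label{app:parties}

\paragraph{Upper bound.}
Run Algorithm~\ref{alg:main}, with $\eps/\sqrt M$ in place of $\eps$ in Line~\ref{line:J} only. In Line~\ref{line:release}, each party publishes $\frac1n\sum_im_t^j(u_i)$, summed over its own records, plus its own independent $\Lap(2^{-j/2}\sigma)$ noise. The release is the sum of these $M$ vectors.

Each party computes $\theta_t\in\cC$ from the board. The privacy proof holds for every sequence in $\cC$, so it applies to each party whatever the others write. The variance of the noise is multiplied by $M$, and the new choice of $J$ restores the bound $2^{-j}/T$ in \eqref{eq:noise}. Appendix~\ref{app:utility} then gives the claim, with $r=C$.

\paragraph{Lower bound.}
Let $m=\lfloor d/(8\eps)\rfloor$. The hypotheses give $d/(16\eps)\le m\le n/M$. Draw $v_1,\dots,v_M$ independently from $U$, and let $S=\sum_sv_s$. Party $s$ holds $m$ copies of $v_s$, and its other records are $0$. The loss is $f(\theta;x)=-\ip x\theta$, so the excess risk is $\frac mn(\|S\|-\ip S\out)$.

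The likelihood of the transcript $\Pi$ is a product with one factor per party. Hence the $v_s$ are independent given $\Pi$. By group privacy, the conditional law of each $v_s$ has density at most $e^{m\eps}$ with respect to $U$. Let $\mu_s=\E[v_s\mid\Pi]$. Lemma~\ref{lem:mean} gives $\|\mu_s\|^2\le2m\eps/d\le1/4$. For $s\ne s'$, conditional independence gives $\E\ip{\mu_s}{\mu_{s'}}=\E\ip{v_s}{v_{s'}}=0$. Therefore
\[
\E\ip S\out\le\E\Big\|\sum_s\mu_s\Big\|\le\sqrt M/2 .
\]
Let $Y$ be a sum of $M$ independent signs. By H\"older's inequality,
\[
\E\|S\|\ge\E\|S\|_1/\sqrt d=\E|Y|\ge\frac{(\E Y^2)^{3/2}}{(\E Y^4)^{1/2}}\ge\sqrt{M/3}.
\]
The expected excess risk is thus at least $\frac mn\sqrt M\big(\frac1{\sqrt3}-\frac12\big)\ge\frac{\sqrt Md}{210\,n\eps}$. Some fixed dataset attains at least this value. \qed

\subsection{Proof of Theorem~\ref{thm:gradient}}\label{app:gradient}

Draw $v_1,\dots,v_K$ independently from $U$, and let $S=\sum_kv_k$. Give every record the loss $f(\theta)=\max_k\ip{v_k}\theta$. At $\theta_t$ the oracle returns $v_{k_t}$, where $k_t$ is the smallest maximizing index.

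By Hoeffding's inequality, $|\ip{v_k}S-1|\le1/8$ holds for all $k$ with probability at least $1-2Ke^{-d/(128K)}\ge3/4$. On that event $\|S\|^2\le9K/8$, and so
\[
\cL^*\le f(-S/\|S\|)\le-0.8/\sqrt K .
\]
Let $F$ be the event $f(\out)\le-1/(2\sqrt K)$. We show that $\Prob(F)\le1/2$. The excess risk is then at least $0.3/\sqrt K$ with probability at least $1/4$, which proves the theorem.

Suppose instead that $\Prob(F)>1/2$. Put $\tau=\log(4K^T)$. For $c_1$ large enough, $\tau<d/300$. Let $\Pi$ consist of the method's coins, the indices $k_t$ and the replies. Define a second experiment $\tilde\Prob$ in which each $k_t$ is drawn uniformly from $\{1,\dots,K\}$, independently of the past, and everything else is unchanged. As laws of $(v_1,\dots,v_K,\Pi)$, we have $\Prob\le K^T\tilde\Prob$. Hence $\tilde\Prob(F)\ge2e^{-\tau}$, and the event
\[
H=F\cap\{\tilde\Prob(F\mid\Pi)\ge e^{-\tau}\}
\]
has $\tilde\Prob(H)\ge e^{-\tau}$.

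Under $\tilde\Prob$, the likelihood of $\Pi$ is a product over rounds. The factor for round $t$ depends on the vectors only through $v_{k_t}$. By group privacy, it varies by a factor of at most $e^{n\eps_t}$. So, given $\Pi$, the $v_k$ are independent, with joint density at most $e^{n\eps}$ with respect to $U^{\otimes K}$.

Given $\Pi$, the event $F$ is the product event $\bigcap_k\{\ip{v_k}\out\le-1/(2\sqrt K)\}$. Fix $\Pi$ with $\tilde\Prob(F\mid\Pi)\ge e^{-\tau}$, and condition further on $F$. The $v_k$ remain independent, and their joint density is at most $e^{n\eps+\tau}$. Let $\mu_k$ be their means. Relative entropy is additive over products, so Lemma~\ref{lem:mean} and $K\ge32$ give
\[
\sum_k\|\mu_k\|^2\le\frac{2(n\eps+\tau)}d\le\frac K8 .
\]
On the other hand, $\ip{\sum_k\mu_k}\out\le-\sqrt K/2$, so $\|\sum_k\mu_k\|^2\ge K/4$. By independence and $\|v_k\|=1$,
\[
\tilde\E\big[\|S\|^2\mid\Pi,F\big]=K+\Big\|\sum_k\mu_k\Big\|^2-\sum_k\|\mu_k\|^2\ge\frac{9K}8 .
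\]
Averaging over such $\Pi$, the variable $X=d\|S\|^2/K$ satisfies $\tilde\E[X\mid H]\ge9d/8$.

Under $\tilde\Prob$ the vectors still have marginal law $U^{\otimes K}$. So $X$ is a sum of $d$ independent squares of $1$-subgaussian variables, and $\tilde\E e^{X/18}\le(9/8)^{d/2}$. By Jensen's inequality,
\[
e^{-\tau}e^{d/16}\le\tilde\Prob(H)\,\tilde\E\big[e^{X/18}\mid H\big]\le(9/8)^{d/2}.
\]
This gives $\tau\ge\big(\frac1{16}-\frac12\log\frac98\big)d>d/300$, a contradiction. \qed

\end{document}
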